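# Fortifying Tree Networks with Small Integer Data: An ETH-Based Dichotomy for Piecewise Analytic S-Shaped Severity Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fortification model of Keşrit, Çavdar and Geunes (2025), which spreads a budget over the nodes of a tree to maximize the expected number of customers who keep service. Their hardness proof needs exponentially large costs. This leaves open whether instances with small integer data can be solved to tolerance $\epsilon$ in time polynomial in the network size $n$ and $\log(1/\epsilon)$.

We answer this question for every fixed S-shaped severity distribution that is efficiently computable, suitably analytic on both sides of its mode, and tangent to its concave envelope before the maximum severity. If the tail beyond the mode is generalized Pareto, as for the triangular distribution, we give such an algorithm for all trees. For every other tail, including truncated normal and logistic tails, none exists unless the Exponential Time Hypothesis (ETH) fails.

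The lower bound holds even when every node has unit cost and serves one or two customers, the budget is an integer, and the network branches at only one node. Under the Strong ETH, these instances cannot be solved in time $n^{O(1)}\epsilon^{-\delta}$ for any $\delta<1/2$. We attain the exponent $1/2$ on networks with one branching node.

## 1 Introduction

A customer of a radial power or water network keeps service only if every node between that customer and the source survives. Keşrit, Çavdar and Geunes (2025) model the resulting investment decision as a continuous knapsack problem with precedence constraints. The return at each node is a multiple of one S-shaped cumulative distribution function (CDF). They state running times logarithmic in $1/\epsilon$ for series systems and for trees under a uniform distribution. For general trees they prove NP-hardness and propose heuristics.

Their reduction encodes Subset Sum in exponentially large costs and customer counts, whereas their experiments use values between 1 and 10. With small integer data, the 0-1 knapsack problem on a tree is easy. One might therefore expect a running time polynomial in $\log(1/\epsilon)$ on all trees with small integer data.

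We show that this expectation is wrong for most distributions, and we identify the exceptions. Table 1 summarizes the results. There, $U$ is the sum of all costs and customer counts, and a *spider* is a tree in which at most one node has several immediate successors.

**Table 1.** Time to find an $\epsilon$-optimal solution under Assumptions 1 and 2 below. Factors $U^{O(1)}$ are omitted, as are logarithmic factors in the last row.

| Tail beyond the mode | Spiders | All trees | Lower bound, already on spiders |
|---|---|---|---|
| Generalized Pareto | $\log^{O(1)}(1/\epsilon)$ | $\log^{O(1)}(1/\epsilon)$ | |
| Any other | $\epsilon^{-1/2}$ | $\epsilon^{-1}$ | $\epsilon^{-\Omega(1)}$ under ETH; $\epsilon^{-1/2+o(1)}$ under the Strong ETH (SETH) |

The lower bound is the main result and needs only Assumption 1. Keşrit et al. list eight standard S-shaped families and run their experiments on the triangular one. Under Assumption 1, it is the only one of the eight that escapes the lower bound.

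Our hard instances contain no large numbers. Instead, each large number of a Subset Sum instance appears in the low-order digits of the amount that a long branch spends at its best levels.

Section 2 reviews related work and Section 3 defines the problem. Section 4 presents the lower bound, Section 5 gives the algorithms, and Section 6 concludes. All proofs are in the Appendix.

## 2 Literature Review

### 2.1 Knapsack Problems with S-Shaped Returns or Precedence Constraints

Hochbaum (1995) solves the continuous knapsack problem with concave returns in time logarithmic in $1/\epsilon$. Johnson and Niemi (1983) give pseudopolynomial algorithms for the 0-1 problem on trees. Ağralı and Geunes (2009) prove NP-hardness for item-dependent S-curves. Srivastava and Bullo (2014) give approximation algorithms for that setting, and Fravel, Hildebrand and Travis (2022) study identical items.

The closest result to ours is Proposition 2 of Keşrit et al. (2025). It proves weak NP-hardness for CDFs with $F(y)<y$ on $(0,1)$. We know of no earlier hardness result for this model with small integer data.

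We do not use their series algorithm. It relies on their Lemma 2, which allows only one level in the interior of the concave region, and that lemma fails. For the triangular distribution with mode $1/2$, two nodes in series with costs $(10,10)$, customer counts $(2,1)$ and budget $17$ have the unique optimum $(0.9,0.8)$.

### 2.2 Lower Bounds and Related Techniques

Subset Sum asks whether some of $m$ given positive integers sum to a target $T$. We use two known results.

- **Under ETH**, there is $\delta_0>0$ such that Subset Sum has no $m^{O(1)}T^{\delta_0}$ algorithm. This follows from the sparsification lemma (Impagliazzo, Paturi and Zane, 2001) and the textbook reduction from 3-SAT, in which $\log T$ is linear in the number of variables and clauses.
- **Under SETH**, for every $\omega>0$ there is $\omega'>0$ such that Subset Sum has no $O(T^{1-\omega}2^{\omega' m})$ algorithm (Abboud et al., 2022).

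Wojtczak (2018) also hides large numbers in small data, using rational weights with distinct prime denominators. Our data are integers, so we use high-order finite differences instead. Qian and Wang (2006) use such differences to build nearly equal sums of square roots.

The aggregation identity behind our easy case is familiar from utilities with linear risk tolerance (Wilson, 1968). Our algorithms also use the block-merging rule of Horn (1972). They use the matrix search of Aggarwal et al. (1987) in the way that Axiotis and Tzamos (2019) apply it to knapsack problems.

## 3 Problem Definition and Model Properties

### 3.1 Problem Formulation

The network is a tree on $n$ nodes with source node 1. Node $v$ has immediate predecessor $\pi(v)$, per-unit cost $c_v$ and $w_v$ customers. The $c_v$, the $w_v$ and the budget $B<\sum_v c_v$ are positive integers, and $U=\sum_v(c_v+w_v)$. The problem is

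$$
[KP_F]\qquad \max\ \sum_v w_vF(x_v)\quad\text{s.t.}\quad \sum_v c_vx_v\le B,\quad x\in[0,1]^n,\quad x_v\le x_{\pi(v)}\ \ (v\ne1).
$$

A solution is *$\epsilon$-optimal* if it is feasible and its value is within $\epsilon$ of the optimum. The CDF $F$ is fixed, so algorithms and constants may depend on it.

**Assumption 1.** $F$ is a Lipschitz CDF on $[0,1]$ with $F(0)=0$, and it can be evaluated in time polynomial in the number of bits required. For some mode $\beta\in(0,1)$, it is convex on $[0,\beta]$ and real-analytic on $(\beta,1)$, where its density $f$ has $f'<0$. The maximum $s$ of $F(y)/y$ is attained at a point $\tau\in(\beta,1)$.

**Assumption 2** (used only for the algorithms). The mode $\beta$ is rational and $f'$ is bounded on $(\beta,1)$. The restriction of $F$ to $[0,\beta]$ extends analytically to a neighborhood of that interval.

We say that $F$ has a *generalized Pareto tail* if $f/f'$ is affine on $(\beta,1)$. Equivalently, $f$ is an exponential or a power of an affine function there. This is the truncated generalized Pareto family, with every exponent allowed. A triangular distribution with rational mode in $(0,1)$ has such a tail and satisfies both assumptions.

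Now condition a normal, logistic, Cauchy, gamma, Erlang, Weibull or log-normal distribution on $[0,1]$. Suppose that it has rational parameters, an interior mode, and $f(1)<1$. Then Assumption 1 holds, because $yf(y)-F(y)$ rises from zero until the mode and then falls to $f(1)-1<0$. The tail is not generalized Pareto, because $f/f'$ is unbounded near the mode. The normal, logistic, Cauchy and Erlang cases also satisfy Assumption 2.

### 3.2 Model Properties

Let $\xi$ be the inverse of $f$ on $(\beta,1)$. For $t$ in the domain of $\xi$, define

$$
\psi(t)=F(\xi(t))-t\xi(t)=\max_{y\in[\beta,1]}\{F(y)-ty\},\qquad \chi(t)=t\xi(t).
$$

Then $\psi'=-\xi$, $\psi''>0$, $\xi(s)=\tau$ and $\psi(s)=0$.

Consider a set of nodes with total cost $c$ and $w$ customers in all. At budget price $\alpha$, put $t=\alpha c/w$. The *natural level* of the set is $\xi(t)$, its *gain* is $w\psi(t)$, and its *spending* is $c\xi(t)=w\chi(t)/\alpha$. Its objective value at that level is its gain plus $\alpha$ times its spending. The derivative of its gain with respect to $\alpha$ is minus its spending.

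Put $\ell(y)=sy-F(y)$ and $\lambda=\chi''(s)/\psi''(s)$. Let $g_1$ and $g_2$ be the functions $\psi$ and $\chi-\lambda\psi$, each with its tangent line at $s$ subtracted.

**Lemma 1.** *Under Assumption 1, the following hold.*

*(i) There are $\kappa>0$ and $s_0<s$ such that $\ell(y)\ge\kappa\,\mathrm{dist}(y,\{0,\tau\})^2$ on $[0,1]$ and $F(y)\le s_0y$ on $[0,\beta]$.*

*(ii) The function $g_1$ has a zero of order exactly 2 at $s$. If the tail is not generalized Pareto, then $g_2$ has a zero of finite order $r\ge3$ at $s$.*

The two different orders in part (ii) will let us adjust gain and spending independently.

## 4 A Lower Bound for Unit-Cost Networks

**Proposition 1.** *Let $F$ satisfy Assumption 1 and not have a generalized Pareto tail. Suppose that an $\epsilon$-optimal solution can be found in time $n^{O(1)}\epsilon^{-\delta}$ on spiders with $c_v=1$, $w_v\in\{1,2\}$ and integer budget. Then, for every $\omega>0$, Subset Sum can be solved in time $m^{O(1)}T^{2\delta+\omega}$.*

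The results quoted in Section 2.2 give the following consequence.

**Corollary 1.** *For such $F$ and such instances, ETH rules out time $n^{O(1)}\epsilon^{-\delta}$ for some absolute constant $\delta>0$. SETH rules it out for every $\delta<1/2$.*

### 4.1 The Network

Let $q_1,\dots,q_m\le T$ be a Subset Sum instance. We try each $k\in\{1,\dots,m\}$ and ask whether exactly $k$ of the numbers sum to $T$. Fix a positive integer $J$ and set

$$
K=2J+28r+2,\qquad P=m+1,\qquad M=\max\{P,\lceil T^{1/J}\rceil,M_0\},
$$

$$
Q=M^{14},\qquad \epsilon=T^{-2}Q^{-2r},\qquad \eta=M^{-K}\le \epsilon/M^2 .
$$

Here $M_0$ is a sufficiently large constant. In this section and its proofs, constants depend only on $F$ and $J$, and $o(1)$ refers to $M\to\infty$.

A *segment* of size $a$ and tilt $\theta$ is a path of unit-cost nodes. It begins with $aQ(1+4\theta)$ nodes serving one customer each, and it ends with $aQ(1-2\theta)$ nodes serving two each. Thus

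$$
c=2aQ(1+\theta),\qquad w=3aQ,\qquad \alpha c/w=\tfrac23\alpha(1+\theta).
$$

The network starts with a *trunk*, which is a segment of size 1 and tilt 0. To the last node of the trunk we attach $m$ paths, called *feeders*. With $u_j=1+j/M$, each feeder consists of the following segments, in order:

1. One segment of size 1 and tilt 0.
2. For each $i\in\{1,2\}$ and $0\le j\le K$, exactly $M^3+\nu_{ij}$ segments of size $PMu_j$ and tilt $i/(Qu_j)$. All of these are arranged by nondecreasing tilt.
3. One segment of size $P-1$ and tilt $2/Q$.

All node counts are integers, and tilts never decrease away from the source. The integers $\nu_{ij}$ vary between feeders.

A *baseline* feeder has all $\nu_{ij}=0$. Its total size $A$ is a multiple of $P$, with $M^4\le A=O(M^5)$. Every feeder will have size $A$. Hence the network has total size $A^*=1+mA=O(M^6)$, and $n\le3QA^*=O(M^{20})$.

### 4.2 The Budget

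Let $H(\alpha)$ be the total spending of the segments in the trunk and $k$ baseline feeders. Put $\alpha_0=3s/2$, and choose an integer $B$ within 1 of $H(\alpha_0)$. On a fixed neighborhood of $\alpha_0$ we have $-H'=\Omega(QkA)$. So there is a price $\alpha_1$ with

$$
H(\alpha_1)=B,\qquad |\alpha_1-\alpha_0|=O(1/(QkA))=o(1/Q). \tag{1}
$$

Let $Z$ be the total objective value of the same segments at their natural levels for $\alpha_1$. Every segment has $\alpha_1c/w=s+O(1/Q)$. A segment of size $a$ therefore has gain $O(a)$ and spending $2\tau aQ+O(a)$. It follows that

$$
B=2\tau Q(1+kA)+O(A^*),\qquad Z=\alpha_0B+O(A^*). \tag{2}
$$

### 4.3 Encoding the Numbers

Put $\Delta=3PMQ^{1-r}/\alpha_1$, so that $Q^{1-r}\le\Delta\le1$.

**Lemma 2.** *For each rational $\zeta\in[-1,1]$, one can compute integers $|\nu_{ij}|\le M^3$ such that the resulting feeder has size $A$ and, at price $\alpha_1$:*

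- *its gain is within $\eta$ of the baseline gain;*
- *its spending is within $\eta$ of the baseline spending plus $\Delta\zeta$.*

We build feeder $l$ with $\zeta_l=q_l/T-1/k$. The accuracy $M^{-K}$ improves with $K$, while the exponent in $n=O(M^{20})$ stays fixed. This lets us defeat any polynomial dependence on $n$.

### 4.4 Structure of Near-Optimal Solutions

The *pivot* of a segment is the level of its last one-customer node. The next lemma shows that a good solution cannot use only part of a feeder.

**Lemma 3.** *Let $x$ be feasible with value at least $Z-1$. There is a set $I$ of exactly $k$ feeders such that all pivots in the trunk and in these feeders are $\tau+o(1)$. All other pivots are $o(1)$.*

Let $D_I(\alpha)$ be $\alpha B$ plus the total gain, at price $\alpha$, of the segments in the trunk and the feeders of $I$.

**Lemma 4.** *For $x$ and $I$ as in Lemma 3, the value of $x$ is at most $D_I(\alpha)$ for every $\alpha$ in a fixed neighborhood of $\alpha_0$.*

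At $\alpha_1$, every choice of $I$ gives nearly the same bound $Z$. If the numbers in $I$ miss the target, however, $D_I$ has a nonzero slope there. A slightly different price then shows that the value is below $Z$.

## 5 Matching Algorithms

### 5.1 Configurations

A *configuration* consists of node sets $S\subseteq S'$, both closed under predecessors, and a partition of $S$ into connected *blocks*. A block $b$ has totals $c_b,w_b$ and *ratio* $t_b=c_b/w_b$. We require that ratios never decrease away from the source.

Let $c_\cup,w_\cup$ be the totals of $S'\setminus S$. The *value* of the configuration is

$$
\max\Big\{w_\cup F(x_\cup)+\sum_b w_bF(x_b):\ c_\cup x_\cup+\sum_b c_bx_b\le B,\ x_\cup\in[0,\beta],\ x_b\in[\beta,1]\Big\}, \tag{3}
$$

or $-\infty$ if this problem is infeasible. Nodes outside $S'$ have level zero. Note that (3) has no precedence constraints.

**Lemma 5.** *Let $F$ be continuous with $F(0)=0$, convex on $[0,\beta]$, and concave and strictly increasing on $[\beta,1]$. The optimum of $[KP_F]$ equals the largest value of a configuration. For fixed $x_\cup$, the $x_b$ can be optimized with equal levels for equal ratios, and the result is feasible for $[KP_F]$.*

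We search over configurations by a bottom-up dynamic program. At node $v$, the state records whether $v$ lies in $S$, in $S'\setminus S$ or outside $S'$. If $v\in S$, it also records declared totals for the block of $v$, and the totals of the part of that block seen so far.

A successor in $S$ either joins the block of $v$, with the same declaration, or *closes* its own block. Closing requires that the seen totals equal the declared ones and that the ratio is at least the ratio declared at $v$. The block of the source is closed last. There are $U^{O(1)}$ states, even after we add a constant number of additive integer counters of magnitude $U^{O(1)}$.

### 5.2 Generalized Pareto Tails

For these tails, the gain of a family of blocks at every price is determined by its totals and one real number. The dynamic program can maximize that number.

**Proposition 2.** *If $F$ satisfies Assumptions 1 and 2 and has a generalized Pareto tail, then an $\epsilon$-optimal solution on any tree can be found in time polynomial in $U$ and $\log(1/\epsilon)$.*

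### 5.3 Other Tails

**Proposition 3.** *Under Assumptions 1 and 2, an $\epsilon$-optimal solution on a spider can be found in time $U^{O(1)}\epsilon^{-1/2}\log^{O(1)}(1/\epsilon)$. On any tree, it can be found in time $U^{O(1)}\epsilon^{-1}\log^{O(1)}(1/\epsilon)$.*

The instances of Section 4 have $U\le3n$, so we obtain the dichotomy.

**Corollary 2.** *Let $F$ satisfy Assumptions 1 and 2. Under ETH, $[KP_F]$ is solvable in time polynomial in $U$ and $\log(1/\epsilon)$ if and only if $F$ has a generalized Pareto tail. For every other tail, under SETH, the best exponent of $1/\epsilon$ on spiders is $1/2$ among algorithms polynomial in $U$.*

## 6 Conclusion

Under our assumptions and ETH, the tail of the severity distribution decides whether trees with small integer data can be fortified efficiently to high precision. The triangular distribution belongs to the exceptional easy class. Its worst-case complexity is therefore no guide to that of the smooth distributions it often replaces.

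These results are asymptotic. The hard networks are large and the polynomials in $U$ have high degree, so we make no claim about practical running times. Two questions remain open. The first is the best exponent on general trees, which lies between $1/2$ and $1$ under SETH. The second is whether the dichotomy follows from $\mathrm P\ne\mathrm{NP}$ alone.

## Appendix: Proofs of Lemmas and Propositions

### A.1 Lemma 1

(i) On $[\beta,1]$, the function $\ell$ is strictly convex, with $\ell(\tau)=\ell'(\tau)=0$ and $\ell''(\tau)>0$. So it is at least a positive multiple of $(y-\tau)^2$ there, and $\ell(\beta)>0$. On $[0,\beta]$, concavity of $\ell$ gives $\ell(y)\ge y\ell(\beta)/\beta$. Both claims follow.

(ii) The claim about $g_1$ holds because $\psi''(s)>0$. The choice of $\lambda$ gives $g_2''(s)=0$. Since $g_2$ is analytic, its zero has finite order unless $g_2\equiv0$. In that case $\chi-\lambda\psi$ is affine, so $t\xi'(t)+(1+\lambda)\xi(t)$ is constant. Substituting $t=f(y)$ shows that $f(y)/f'(y)+(1+\lambda)y$ is constant on $(\beta,1)$. The tail is then generalized Pareto. ∎

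### A.2 Lemma 2

For $i=1,2$, define

$$
t_i(u)=\tfrac23\alpha_1\Big(1+\frac{i}{Qu}\Big),\qquad
\Phi_i(u)=\big(Q^2u\,g_1(t_i(u)),\ Q^ru\,g_2(t_i(u))\big).
$$

By (1), $Q(t_i(u)-s)\to si/u$ uniformly on the complex disc $|u-1|\le1/2$. By Lemma 1(ii), $\Phi_i$ converges uniformly on that disc to

$$
(\kappa_1i^2u^{-1},\ \kappa_2i^ru^{1-r}),
$$

where $\kappa_1,\kappa_2\ne0$ do not depend on $i$. Hence its derivatives of each fixed order converge uniformly near $u=1$.

For $2\le h\le K$, form the finite difference

$$
d_{ih}=\sum_{j=0}^h(-1)^{h-j}\binom hj\Phi_i(u_j).
$$

Then $M^hd_{ih}\to(\kappa_{1h}i^2,\kappa_{2h}i^r)$ with $\kappa_{1h},\kappa_{2h}\ne0$. The limits for $i=1$ and $i=2$ are linearly independent, because $r\ne2$. So, for large $M$, the matrix with columns $M^hd_{1h}$ and $M^hd_{2h}$ is bounded and has a bounded inverse.

Start with the residual vector $(0,\zeta)$. For $h=2,\dots,K$ in turn, expand the residual in the basis $d_{1h},d_{2h}$. Replace each coefficient by an integer within 1 of it, and subtract this integer combination. After step $h$ the residual is $O(M^{-h})$. The integers are therefore $O(M^2)$ at the first step and $O(M)$ afterwards.

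Collecting terms gives integers $\nu_{ij}=O(M^2)$ with

$$
(y_1,y_2):=\sum_{i,j}\nu_{ij}\Phi_i(u_j)=(0,\zeta)+O(M^{-K}).
$$

Only differences of order at least two were used. So $\sum_j\nu_{ij}L(u_j)=0$ for each $i$ and every affine function $L$. In particular, the size of the feeder is unchanged.

The function $uL(t_i(u))$ is also affine in $u$. Thus the tangent lines removed in defining $g_1$ and $g_2$ contribute nothing. The changes in gain and spending are, respectively,

$$
\frac{3PM}{Q}\,y_1\qquad\text{and}\qquad \frac{3PM\lambda}{\alpha_1Q}\,y_1+\Delta y_2 .
$$

Since $PM/Q=o(1)$ and $\Delta=o(1)$, both errors are at most $\eta$.

All steps need only $O(\log M)$ bits of accuracy. Derivatives of $F$ near $\tau$ are obtained from difference quotients, and $\tau$, $\xi$ and $\alpha_1$ by bisection. The computation takes time polynomial in $\log M$ and the length of $\zeta$. ∎

### A.3 Lemma 3

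Let $p_v$ be the pivot of the segment containing $v$. We have

$$
w_vF(x_v)-\alpha_0x_v=-w_v\ell(x_v)+(w_v-\tfrac32)sx_v .
$$

In each segment, the one-customer nodes lie at or above the pivot and the two-customer nodes lie at or below it. The former are at least as numerous as the latter. Summing over all nodes gives

$$
Z-1\le\alpha_0B-\alpha_0\Big(B-\sum_vx_v\Big)-\sum_v\ell(x_v)-\frac s2\sum_v|x_v-p_v| .
$$

The three subtracted terms are nonnegative, so by (2) each is $O(A^*)$.

Let $\bar p_v$ be the point of $\{0,\tau\}$ nearest to $p_v$, with ties going to 0. Lemma 1(i) gives $|p_v-\bar p_v|\le|x_v-p_v|+\sqrt{\ell(x_v)/\kappa}$. By the Cauchy–Schwarz inequality,

$$
\sum_v|p_v-\bar p_v|=O(\sqrt{nA^*})=O(A^*\sqrt Q)=o(Q).
$$

Every segment has at least $2Q$ nodes, so $p_v=\bar p_v+o(1)$ for all $v$.

Call a segment *selected* if its rounded pivot is $\tau$, and let $a^*$ be the total size of the selected segments. The estimates above give

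$$
B=\sum_v\bar p_v+o(Q)=2\tau Qa^*+o(Q).
$$

Comparing this with (2), and using that $a^*$ is an integer, we get $a^*=1+kA$.

Pivots never increase away from the source. So the selected segments form the trunk and an initial part of each feeder. An empty or complete feeder contributes 0 modulo $P$ to the size, and any other initial part contributes 1.

The feeders contribute $kA\equiv0\pmod P$ in total, and there are fewer than $P$ of them. Hence no feeder is partly selected, and exactly $k$ are complete. ∎

### A.4 Lemma 4

Take $|\alpha-\alpha_0|\le\min\{s/4,s-s_0\}$. Shrink this neighborhood, if needed, so that every $\alpha c/w$ stays in a fixed compact subset of the domain of $\psi$. The value of $x$ is at most

$$
\alpha B+\sum_v(w_vF(x_v)-\alpha x_v).
$$

We bound the part of the sum that comes from one segment with pivot $p$.

Suppose that $p=\tau+o(1)$. Then $f(p)<\alpha<2f(p)$ and $2F(p)-\alpha p>0$. The function $F(y)-\alpha y$ decreases on $[p,1]$. The function $2F(y)-\alpha y$ vanishes at 0, is convex on $[0,\beta]$ and increases on $[\beta,p]$. Its maximum on $[0,p]$ is therefore at $p$. So moving every node of the segment to level $p$ does not decrease the sum. The segment contributes at most $wF(p)-\alpha cp\le w\psi(\alpha c/w)$.

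Suppose that $p=o(1)$. Each one-customer node contributes at most $(s-\alpha)p\le0$. By Lemma 1(i), each two-customer node contributes at most $\max\{2s_0-\alpha,0\}\,p$. The former are at least as numerous, and $2\alpha\ge s+2s_0$. The segment contributes at most zero. ∎

### A.5 Proposition 1

*Yes-instances.* Suppose that $|I|=k$ and $\sum_{l\in I}q_l=T$, so that $\sum_{l\in I}\zeta_l=0$. Put the segments of the trunk and of the feeders in $I$ at their natural levels for $\alpha_1$. Put all other nodes at zero. The precedence constraints hold because tilts never decrease and $\xi$ is decreasing.

By Lemma 2, this solution spends within $m\eta$ of $B$ and has value at least $Z-O(m\eta)$. Lowering one fortified leaf by $m\eta$ makes it feasible. The optimum is therefore at least $Z-O(m\eta)\ge Z-\epsilon$.

*No-instances.* Suppose that no $k$ of the numbers sum to $T$. Let $x$ be feasible with value at least $Z-1$, and take $I$ from Lemma 3. Then $|\sum_{l\in I}\zeta_l|\ge1/T$. The derivative $D_I'$ equals $B$ minus the spending of the selected segments. Lemma 2 therefore gives

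$$
D_I(\alpha_1)\le Z+m\eta,\qquad |D_I'(\alpha_1)|\ge\frac\Delta T-m\eta\ge\frac{\Delta}{2T}.
$$

On the neighborhood in Lemma 4, we have $D_I''\le\Lambda n$ for a constant $\Lambda$. Move from $\alpha_1$ by $\Delta/(2T\Lambda n)=o(1)$ in the direction in which $D_I$ decreases. By Lemma 4, the value of $x$ is at most

$$
Z+m\eta-\frac{\Delta^2}{8\Lambda nT^2}\ \le\ Z+\epsilon-\frac{Q^2}{8\Lambda n}\,\epsilon\ \le\ Z-9\epsilon .
$$

The last step uses $Q^2/n=\Omega(M^8)$. Since $9\epsilon\le1$, this bound holds for every feasible solution.

*Running time.* An $\epsilon$-optimal solution has value at least $Z-2\epsilon$ in the first case and at most $Z-9\epsilon$ in the second. Computing its value and $Z$ to within $\epsilon$ distinguishes the cases.

We have $n=O(M^{20})$ and $1/\epsilon=T^2M^{28r}$. So the total time over all $k$ is $O(T^{2\delta}M^{d})$, where $d$ does not depend on $J$. This is $O(m^dT^{2\delta+d/J})$, and we choose $J\ge d/\omega$. ∎

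### A.6 Lemma 5

We use one exchange. Suppose that two disjoint node sets are held at levels $y>y'$ in $[\beta,1]$, and that the higher set has the strictly larger ratio. Then moving a little budget from the higher set to the lower one strictly increases the objective. This holds because $F$ is concave and strictly increasing there.

Fix a configuration and $x_\cup$. By concavity, blocks of equal ratio can be given their cost-weighted average level without loss. By the exchange, optimal levels are then nonincreasing in the ratio. They therefore satisfy the precedence constraints. This proves the last claim and shows that no configuration has value above the optimum.

Conversely, take an optimal $x$ and fix its coordinates above $\beta$. Let the others vary within $[0,\beta]$, subject to the constraints. The objective is convex on this polytope, so we may move to a vertex. A vertex has at most one distinct level in $(0,\beta)$, since two such levels could be perturbed in either direction at constant spending. (For series systems, this is the content of Lemma 1 of Keşrit et al.) Put $S=\{v:x_v\ge\beta\}$ and $S'=\{v:x_v>0\}$.

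Start with singleton blocks in $S$. While some block has a smaller ratio than its parent block, choose such a block $b$ of least ratio and merge it with its parent $b'$. We claim that $x$ stays constant on blocks.

Suppose instead that $x_{b'}>x_b$. Every descendant block of $b'$ has ratio at least $t_b$. Otherwise, the first block of smaller ratio on a path from $b'$ would have been chosen instead of $b$. So the union of $b'$ and its descendant blocks at level $x_{b'}$ has ratio greater than $t_b$. Lowering this union slightly and raising $b$ is feasible and improves $x$, a contradiction.

The merging ends with a configuration for which $x$ is feasible in (3). ∎

### A.7 Proposition 2

*Step 1: aggregation.* Let $\gamma$ be the slope of $f/f'$. Then $t\xi'(t)-\gamma\xi(t)$ is constant, so $\psi''(t)=\kappa_0t^{\gamma-1}$ for some $\kappa_0>0$. Use this formula to extend $\psi$ and $\xi=-\psi'$ to $(0,\infty)$. Differentiating twice shows that $\psi(\alpha t)-\alpha^{\gamma+1}\psi(t)$ is affine in $t$.

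For a family of blocks, put $D(\alpha)=\sum_bw_b\psi(\alpha t_b)$ and $R=D(1)$. If a second family has the same total cost and customer count, then

$$
\tilde D(\alpha)-D(\alpha)=\alpha^{\gamma+1}(\tilde R-R)\qquad\text{for all }\alpha>0. \tag{4}
$$

*Step 2: a short list of configurations.* Take an optimal configuration and optimal levels in (3). With $x_\cup$ fixed, the problem is concave. So there is $\alpha\ge0$ such that each $x_b$ is the unique maximizer of $F(y)-\alpha t_by$ on $[\beta,1]$.

Let $t_-$ and $t_+$ be the least and greatest ratios of blocks with level in $(\beta,1)$. If there are no such blocks, let both equal the greatest ratio at level 1, or zero if no block is at level 1. We try all $U^{O(1)}$ possible pairs.

Comparison with $t_-$ and $t_+$ divides the blocks into at most five classes. Call a block *inner* if $t_-<t_b<t_+$. Each of the other classes has a common level.

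Run the dynamic program with counters for the totals of each class and of $S'\setminus S$. Add one more counter, which sums over inner blocks an integer within 1 of $U^dw_b\psi(t_b)$. Here $d$ is a large constant. For each value of the counters, keep a configuration whose inner blocks maximize $R$, to accuracy $\epsilon U^{-d}$.

Consider the kept configuration with the same counters as the optimal one, and mark its quantities with tildes. Give $S'\setminus S$ and the non-inner classes their levels from the optimal solution. This reproduces their spending and value. If there are no inner blocks, we are done.

Otherwise $\alpha>0$, and the original inner blocks spend $E=-D'(\alpha)$. The last counter gives $|\tilde R-R|\le2U^{1-d}$. From (4) and the formula for $\psi''$,

$$
|\tilde D'(\alpha)+E|=O(\alpha^\gamma U^{1-d}),\qquad
\tilde D''(\alpha')\ge\kappa_0(\alpha')^{\gamma-1}U^{-|\gamma+1|}\quad\text{for all }\alpha'>0.
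$$

For large $d$, there is thus a price $\alpha'$ with $\tilde D'(\alpha')=-E$ and $|\alpha'/\alpha-1|\le1/(2U^2)$.

Distinct ratios differ by a factor of at least $1+U^{-2}$. So every new inner block has $\alpha't_b\in[\alpha t_-,\alpha t_+]$, and its natural level $\xi(\alpha't_b)$ lies in $(\beta,1)$. At these levels, the new inner blocks spend exactly $E$. By (4) and the convexity of $D$, their value is

$$
\tilde D(\alpha')+\alpha'E\ \ge\ D(\alpha)+\alpha E-(\alpha')^{\gamma+1}\epsilon U^{-d}.
$$

Here $D(\alpha)+\alpha E$ is the value of the original inner blocks.

The number $\alpha't_b$ is a value of $f$. The density is bounded above. If $\gamma\le0$, it is also bounded away from zero on $(\beta,1)$, because then $\xi(t)\to\infty$ as $t\to0$. Hence $(\alpha')^{\gamma+1}=O(U^{|\gamma+1|})$. For large $d$, some kept configuration has value within $\epsilon/4$ of the optimum.

*Step 3: solving (3) for each feasible kept configuration.* At price $\alpha=e^u$, put each block at the maximizer of $F(y)-\alpha t_by$ on $[\beta,1]$. Discard prices that overspend, and give the remaining budget to $x_\cup$, up to level $\beta$. Some optimal solution has this form, with $\alpha=0$ allowed.

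Prices above $U\sup f$ change nothing. Raising a smaller price to $\epsilon/(4U)$ loses at most $\epsilon/4$. So $u$ ranges over an interval of length $O(\log(U/\epsilon))$. Every variable is monotone in $u$, so this interval splits into $O(n)$ pieces on which no variable reaches or leaves a bound.

On each piece, $x_b$ and $F(x_b)$ are explicit entire functions of $u$, bounded within distance 1 of the piece. By Assumption 2, the objective is analytic and $O(U)$ within complex distance $\Omega(1/U)$ of the piece.

On subintervals of length $O(1/U)$, Chebyshev interpolation therefore converges geometrically (Trefethen, 2013, Theorem 8.2). Degree $O(\log(U/\epsilon))$ gives error at most $\epsilon/16$. We maximize each interpolant by real root isolation, in polynomial time.

The objective is $O(U)$-Lipschitz in the spending of the blocks. So it suffices to locate the ends of the pieces by bisection, with spending error $\epsilon U^{-O(1)}$. The best solution found satisfies the precedence constraints by Lemma 5. Lowering its levels slightly to rational values, in the same order, absorbs the numerical errors. The total loss is below $\epsilon$. ∎

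### A.8 Proposition 3

Choose an integer $N=\Theta(\sqrt{U/\epsilon})$ with $N\beta$ an integer. Replace $F$ by its linear interpolant $F_N$ at the multiples of $1/N$. Round the slopes to positive rationals with $O(\log(U/\epsilon))$ bits, keeping their order on each side of $\beta$. By Assumption 2, we can ensure $|F-F_N|\le\epsilon/(2U)$. It now suffices to solve the problem for $F_N$ exactly, and Lemma 5 applies to $F_N$.

In an optimal configuration, confine each $x_b$ to a grid cell containing its optimal level. The objective of (3) is then convex, so a vertex is optimal. At a vertex, all variables but at most one lie at an end of their intervals. Thus either all blocks have grid levels, or all but one do and $x_\cup\in\{0,\beta\}$.

Run the dynamic program with counters for the totals of $S'\setminus S$ and of at most one block that is set aside. For each state, store an array indexed by spending in $\{0,1/N,\dots,B\}$. It holds the best value of the other closed blocks at grid levels. At the source, complete each entry by giving the remaining budget to the one free variable, within its bounds. There are at most three cases per entry.

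Closing a block $b$ is a $(\max,+)$-convolution with the concave sequence $w_bF_N(j/N)$, $N\beta\le j\le N$. It is done separately on each residue class of indices modulo $c_b$. Convolution with a concave sequence takes linear time by matrix search, so this step needs $O(UN)$ operations. Combining the arrays of two subtrees needs $O(U^2N^2)$ operations. This gives the bound for general trees.

On a spider, the arrays of two subtrees need never be combined. Process the branches one after another, carrying the arrays forward, and finish with the path to the source. While doing so, keep the information for the branching node in the state. This multiplies the number of states by $U^{O(1)}$, and every transition takes $O(UN)$ operations.

Finally, fix $x_\cup$ in the best configuration. Re-optimize the blocks greedily by slope per unit cost, treating blocks of equal ratio as one. By Lemma 5, the result is feasible and optimal for $F_N$. ∎
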